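# Higher-Order Asymptotics for Convex-Hull Estimators of Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A concave boundary $g$ on $[0,1]^p$ is commonly estimated by the convex hull of $n$ independent observations lying beneath it. Jeong and Park found a large sample approximation, in the sense of weak convergence, to the law of this estimator at a point. We determine its accuracy, for every $p\ge1$, at interior points where the Hessian of $g$ is nonsingular and the density is positive. The law of the normalized error has an expansion in total variation, in powers of $n^{-2/(p+2)}$ and $n^{-1}$, to any order permitted by local smoothness. If $g$ is $C^4$ and the density is $C^2$, the approximation error is $O(n^{-2/(p+2)})$, and this order is exact whenever an explicit invariant is nonzero. For uniform samples we characterize the points at which convergence is faster. Under the same smoothness we approximate tail probabilities with a relative error bound that holds for all deviations below a fixed constant. The results also cover the DEA estimator when the gradient of $g$ is positive.

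*Key words and phrases.* Convex hull, data envelopment analysis, Edgeworth expansion, total variation, large deviations, half-space depth.

*AMS 2020 subject classifications.* Primary 62G20; secondary 62E20, 60D05.

## 1 Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are drawn independently from a density $f$ that vanishes outside
$$G=\{(x,y)\in[0,1]^p\times\mathbb R:\ 0\le y\le g(x)\},\tag{1.1}$$
where the boundary $g\ge0$ is concave and unknown. The convex-hull estimator $\hat g_{\rm conv}$ is the smallest nonnegative concave function on the cube that dominates the data. Requiring it to be nondecreasing as well gives the estimator $\hat g_{\rm dea}$ of data envelopment analysis (DEA). The latter has been a standard tool for measuring productive efficiency since Farrell (1957) and Charnes, Cooper and Rhodes (1978).

Gijbels, Mammen, Park and Simar (1999) obtained the pointwise limit law for $p=1$. For general $p$, Theorem 1 of Jeong and Park (2004) states that $n^{2/(p+2)}\{\hat g_{\rm conv}(x_0)-g(x_0)\}$ has the same weak limit as a variable $Z_{\rm conv}(0)$ computed from a uniform sample beneath a paraboloid. Kneip, Simar and Wilson (2008) treated several outputs, and Park, Jeong and Simar (2010) treated conical hulls. For Poisson samples in a ball, Calka, Schreiber and Yukich (2013) proved convergence of the rescaled hull as a process. These are all weak convergence results. We know of no earlier rate of convergence, or correction term, for the pointwise law.

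This paper strengthens the theorem of Jeong and Park in three ways. Throughout, $x_0$ is interior, the Hessian at $x_0$ is nonsingular, and $f$ is positive at $(x_0,g(x_0))$.

1. If $g$ and $f$ have Taylor expansions of orders $s+2$ and $s$ at the point, the law of the normalized error has an expansion with remainder $o(n^{-s/(p+2)})$, in total variation and for every moment (Theorem 1). The case $s=0$ already contains their theorem.
2. If $g$ is $C^4$ and $f$ is $C^2$ near the point, the probability of an error greater than $\tau$ is a universal function of a half-space depth, up to a relative error $O(\tau+n^{-2/(p+2)})$. This holds uniformly for $\tau$ below a fixed constant, so it reaches exponentially small probabilities (Theorem 2).
3. Under the same smoothness, the distance to the limit law is of exact order $n^{-2/(p+2)}$ whenever the invariant (2.10) is nonzero. For uniform samples we give a necessary and sufficient condition. It shows that only quadratic boundaries converge faster throughout a region (Theorem 3 and Corollary 3).

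The rate in the third result is the square of what one might expect. After rescaling, the model typically differs from the paraboloid model by terms of order $n^{-1/(p+2)}$. We therefore work with the exact joint density of the height and slope of the facet over $x_0$. Terms of odd order are odd in the slope, and they disappear when the slope is integrated out.

Several ingredients have precedents. Summing over candidate facets goes back to Rényi and Sulanke (1963), and Wagner and Welzl (2001) applied it to the facet met by a given line. Our sign-change arguments are those of Wendel (1962). Reitzner (2004) expanded the expected intrinsic volumes of random polytopes, where a similar cancellation of odd terms occurs. Kneip, Simar and Wilson (2015) found the leading term of the DEA bias. For tails, the closest work is Hayakawa, Lyons and Oberhauser (2023). Their results place the probability that the sample hull misses a point of Tukey depth $D$ between $(1-D)^n$ and $\binom n{p+1}(1-D)^{n-p-1}$, for any distribution. Theorem 2 identifies the factor that such bounds leave open near a smooth boundary.

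Subsection 2.1 derives the exact density, and Subsections 2.2–2.4 prove the three theorems. Section 3 draws consequences for bias correction and confidence intervals.

## 2 Main results

**2.1. Definitions and the exact density.** Fix $x_0\in(0,1)^p$.

ASSUMPTION (A1). The density $f$ vanishes outside $G$. The function $g$ is concave, and it is positive and differentiable at $x_0$. □

We write $\hat g$ for $\hat g_{\rm conv}$. If all components of $\nabla g(x_0)$ are positive, every result also holds with $\hat g=\hat g_{\rm dea}$.

Given a positive definite matrix $Q$, we use canonical coordinates as in Jeong and Park:
$$z=Q^{1/2}(x-x_0),\qquad v=g(x_0)+\nabla g(x_0)^T(x-x_0)-y .$$
The boundary becomes $v=u(z)$, where $u\ge0$ is convex and $u(0)=0$. We put $u=\infty$ off the image of the cube. The observations satisfy $v\ge u(z)$. Given $f_0>0$, write their density as $f_0(\det Q)^{-1/2}h(z,v)$. Let $s\ge0$ be real.

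ASSUMPTION (A2). For some $Q$ and $f_0$ there are homogeneous polynomials $U_k$ of degree $k$, and a polynomial $\tilde h$ with $\tilde h(0,0)=1$, such that
$$u(z)=|z|^2+\sum_{1\le k\le s}U_{k+2}(z)+o(|z|^{s+2}),\qquad h(z,v)=\tilde h(z,v)+o(v^{s/2})$$
as $(z,v)\to0$ with $v\ge u(z)$. □

For integer $s$, (A2) holds if locally $g$ is $C^{s+2}$ with nonsingular Hessian, and $f$ is positive and $C^s$ up to the boundary. Then $Q=-\nabla^2g(x_0)/2$ and $f_0=f(x_0,g(x_0))$.

With $\omega_p$ the volume of the unit ball, set
$$\beta=\frac{p+2}2,\qquad \lambda=\frac{\omega_pf_0}{\beta\sqrt{\det Q}},\qquad \epsilon=(n\lambda)^{-1/(p+2)},\qquad T_n=\frac{g(x_0)-\hat g(x_0)}{\epsilon^2}.$$
The letters $c,C,K$ denote positive constants that do not depend on $n$ and may change from line to line. Angle brackets denote the average over unit vectors $\theta\in\mathbb R^p$.

For real $\eta\neq0$ put $u^\eta(z)=\eta^{-2}u(\eta z)$ and $h^\eta(z,v)=h(\eta z,\eta^2v)$. Consider a plane $v=t+w^Tz$ with $t>0$, and write
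$$r=r(t,w)=(t+|w|^2/4)^{1/2}.$$
Let $R=R(\theta)$ be the positive root of $u^\eta(R\theta)=t+Rw^T\theta$. Define
$$a_k(\theta)=(p+k)\int_0^R\rho^{p+k-1}h^\eta(\rho\theta,t+\rho w^T\theta)\,d\rho,\qquad k=0,1,$$
$$m^\eta(t,w)=p\beta\Big\langle\int_0^R\rho^{p-1}\int_{u^\eta(\rho\theta)}^{t+\rho w^T\theta}h^\eta(\rho\theta,v)\,dv\,d\rho\Big\rangle,$$
$$J^\eta(t,w)=\int a_0(\theta_0)\prod_{j=1}^pa_1(\theta_j)\,d\nu .$$
Here $\nu$ is the probability law of $p+1$ unit vectors whose density, relative to independent uniform vectors, is proportional to
$$|\det(\theta_1,\dots,\theta_p)|\,I\{0\in{\rm conv}(\theta_0,\dots,\theta_p)\}.$$
The cap $\{v<\tau+b^Tz\}$ has probability $\lambda m^1(\tau,b)$. A change of scale gives, for $a>0$,
$$m^\eta(a^2t,aw)=a^{p+2}m^{a\eta}(t,w),\qquad J^\eta(a^2t,aw)=a^{p(p+2)}J^{a\eta}(t,w).\tag{2.1}$$

Call a function of $w$ *tame* if it is $C^\infty$ and it and all its derivatives grow at most polynomially.

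LEMMA 1. *Assume (A1) and (A2). There are $\delta>0$ and a bounded function $\chi$ with $\chi(0+)=0$ such that, whenever $|\eta|r\le\delta$, the root $R$ exists, is unique and is at most $3r$, and*
$$\Big|m^\eta-\sum_{0\le k\le s}\eta^km_k\Big|\le r^{p+2}(|\eta|r)^s\chi(|\eta|r),\qquad
\Big|J^\eta-\sum_{0\le k\le s}\eta^kJ_k\Big|\le r^{p(p+2)}(|\eta|r)^s\chi(|\eta|r).$$
*The coefficients depend on the model only through the polynomials in (A2). They satisfy $m_0=r^{p+2}$, $|m_k|\le Cr^{p+2+k}$ and $|J_k|\le Cr^{p(p+2)+k}$. Both $m_k$ and $J_k$ have parity $(-1)^k$ in $w$, and both are tame when $t=1$.*

PROOF. By (2.1) it suffices to prove the bounds for $r=1$. The root for the paraboloid is
$$R_0=\tfrac12w^T\theta+\{t+\tfrac14(w^T\theta)^2\}^{1/2}\in(0,2].$$
The equation for $R$ reads $u^\eta(R\theta)/R-t/R=R_0-t/R_0$. Its left side is strictly increasing by convexity, so there is at most one root.

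Put $R=R_0y$ and $\sigma=R_0^2/(R_0^2+t)$. For $y$ near 1 the equation becomes
$$\sigma(y-1)+(1-\sigma)(1-y^{-1})+\sigma\sum_{1\le k\le s}(\eta R_0)^kU_{k+2}(\theta)y^{k+1}=o(|\eta|^s),\tag{2.2}$$
uniformly in all variables. At $(y,\eta)=(1,0)$ the left side vanishes and has $y$-derivative 1. The parameters $(\sigma,R_0,\theta)$ stay in a compact set, even as $t\to0$. The implicit function theorem therefore solves (2.2) with right side zero, smoothly in $\eta$ and uniformly in the parameters. By the intermediate value theorem, the true root lies within $o(|\eta|^s)$ of this solution. Hence
$$y=1+\sum_{1\le k\le s}\eta^ky_k+o(|\eta|^s),$$
where each $y_k$ is a polynomial in $\sigma$, $R_0$ and the $U_j(\theta)$. For example,
$$y_1=-\sigma R_0U_3,\qquad y_2=\sigma^2(3-\sigma)R_0^2U_3^2-\sigma R_0^2U_4.\tag{2.3}$$

In the integrals defining $a_0$, $a_1$ and $m^\eta$, replace $h$, then $u$, then $R$ by their expansions. Each step costs $o(|\eta|^s)$. Before averaging over directions, the resulting coefficients are polynomials in $\sigma,R_0,t,w,\theta$. This proves the expansions and bounds, and direct integration gives $m_0=r^{p+2}$.

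The same polynomial formulas hold for every $r$. At $t=1$ both $R_0$ and $\sigma$ are tame, uniformly in $\theta$, and so the coefficients are tame. Finally, the substitution $(\eta,w,\theta)\mapsto(-\eta,-w,-\theta)$ changes none of the integrands, and $\nu$ is invariant under a common sign change. Thus $m^{-\eta}(t,-w)=m^\eta(t,w)$, and likewise for $J$. This gives the parities. □

Let $E_n=E_n(\delta)$ be the event that some plane $v=\hat\tau+\hat b^Tz$, with $\hat\tau>0$ and $r(\hat\tau,\hat b)\le\delta$, has the following two properties. Its cap contains no observation. It passes through $p+1$ observations whose $z$-coordinates have $0$ in their convex hull. By general position, such a plane is almost surely unique. Write $(n)_{p+1}=n(n-1)\cdots(n-p)$.

LEMMA 2. *Assume (A1) and (A2), and fix a sufficiently small $\delta$.*

*(i) $P(E_n^c)\le Ce^{-cn}$.*

*(ii) On $E_n$ we have $g(x_0)-\hat g(x_0)=\hat\tau$.*

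*(iii) The measure $P\{(\hat\tau,\hat b)\in\cdot\,,E_n\}$ has density*
$$c_p\,(n)_{p+1}\lambda^{p+1}J^1(\tau,b)\{1-\lambda m^1(\tau,b)\}^{n-p-1},\qquad \tau>0,\ r(\tau,b)\le\delta,\tag{2.4}$$
*where, for independent uniform unit vectors $\theta_j$,*
$$c_p=\frac{\beta^{p+1}}{p!}\Big(\frac p{2p+2}\Big)^pE|\det(\theta_1,\dots,\theta_p)|.$$

PROOF. (i) Let $e_j$ be the coordinate vectors. For small $\rho$, each of the $2p$ sets
$$\{|z\mp\rho e_j|\le\rho/(2\sqrt p),\ u(z)\le v\le3\rho^2\}$$
has positive probability. Outside an event of probability at most $Ce^{-cn}$, each contains an observation. For every $b$, one of these observations then satisfies $b^Tz\ge\rho|b|/(2\sqrt p)$. So $0$ is interior to the convex hull of the $z$-coordinates, and the lower hull has a facet over $0$. Its plane satisfies $\hat\tau>0$ almost surely, and $\hat\tau+\rho|\hat b|/(2\sqrt p)\le3\rho^2$. For small $\rho$ this implies $r(\hat\tau,\hat b)\le\delta$.

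(ii) In the original coordinates the plane is the graph of
$$\ell(x)=g(x_0)-\hat\tau+\{\nabla g(x_0)-Q^{1/2}\hat b\}^T(x-x_0).$$
Where $|z|>3\delta$, Lemma 1 gives $\ell>g\ge0$. Where $|z|\le3\delta$, we have $\ell>0$ because $\delta$ is small. Since $\ell$ dominates the data, $\hat g_{\rm conv}\le\ell$. The $p+1$ observations on the plane force equality at $x_0$. If $\nabla g(x_0)>0$, then $\ell$ is increasing, and so $\hat g_{\rm conv}\le\hat g_{\rm dea}\le\ell$.

(iii) There are $\binom n{p+1}$ choices for the observations $(z_i,v_i)$, $0\le i\le p$, on the plane. The others avoid the cap with probability $(1-\lambda m^1)^{n-p-1}$. The substitution $v_i=\tau+b^Tz_i$ has Jacobian $p!\,{\rm vol}\,{\rm conv}(z_0,\dots,z_p)$. Splitting this simplex at the origin, we write the Jacobian as $\sum_i|\det(z_j:j\ne i)|$. The $p+1$ terms contribute equally.

In the term $i=0$, use polar coordinates $z_j=\rho_j\theta_j$. The condition that $0$ lies in the simplex involves only the directions. The radial integrals are $a_0(\theta_0)/p$ and $a_1(\theta_j)/(p+1)$. Almost surely, exactly one choice of signs of $\theta_1,\dots,\theta_p$ puts $0$ in the simplex, so the normalizing constant of $\nu$ is $2^{-p}E|\det(\theta_1,\dots,\theta_p)|$. Collecting the constants gives (2.4). □

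**2.2. Expansion to all orders.** Define, for $t>0$,
$$\phi(t)=c_p\int_{\mathbb R^p}J_0e^{-m_0}\,dw,\qquad\bar\Phi(t)=\int_t^\infty\phi .\tag{2.5}$$
These functions depend only on $p$. When $s\ge2$, define also
$$\psi(t)=c_p\int_{\mathbb R^p}\big(J_2-J_1m_1-J_0m_2+\tfrac12J_0m_1^2\big)e^{-m_0}\,dw.\tag{2.6}$$

THEOREM 1. *Assume (A1) and (A2). There are functions $\phi_{kj}(t)=O(e^{-t^\beta/2})$, determined by $p$ and the polynomials in (A2), with the following property. Put*
$$\Pi_n=\sum_{k,j\ge0:\ 2k+(p+2)j\le s}\epsilon^{2k}n^{-j}\phi_{kj}.$$
*Then $P(T_n\in\cdot\,,E_n)$ has a density $\phi^{(n)}$ satisfying*
$$\sup_{t>0}\,e^{t^\beta/2}\,|\phi^{(n)}(t)-\Pi_n(t)|=o(\epsilon^s).\tag{2.7}$$
*Consequently, with the supremum taken over Borel sets and for every $a>0$,*
$$\sup_{B\subset(0,\infty)}\Big|P(T_n\in B)-\int_B\Pi_n\Big|=o(\epsilon^s),\qquad ET_n^a=\int_0^\infty t^a\Pi_n(t)\,dt+o(\epsilon^s).\tag{2.8}$$
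*Here $\phi_{00}=\phi$ is a probability density. For $s\ge2$, $\phi_{10}=\psi$ and $\int\psi=0$.*

PROOF. By (2.1) and (2.4), the density of $(\hat\tau/\epsilon^2,\hat b/\epsilon)$ on $\{\epsilon r\le\delta\}$ is $q_n=c_pJ^\epsilon e^{-m_0}e^L$, where
$$L=(m_0-m^\epsilon)+\sum_{i=1}^p\log(1-i/n)+\{m^\epsilon+(n-p-1)\log(1-m^\epsilon/n)\}.$$
Take $\delta$ so small that $|m^\epsilon-m_0|\le m_0/4$ and $m^\epsilon/n\le1/2$. Then $L\le m_0/4+C$.

For any integer $M$, the last two parts of $L$ equal $n^{-1}$ times a polynomial in $n^{-1}$ and $m^\epsilon$, up to an error $O\{n^{-M}(1+r)^K\}$. Take $M=\lfloor s\rfloor+1$, and use
$$\Big|e^L-\sum_{i<M}L^i/i!\Big|\le|L|^Me^{\max(L,0)}.$$
If $s\ge1$, then $|L|\le C\epsilon(1+r)^K$. If $s<1$, then $|L|\le C\{\epsilon^s\chi(\epsilon r)+n^{-1}\}(1+r)^K$. Insert the expansions of Lemma 1 and recall that $n^{-1}=\lambda\epsilon^{p+2}$. We obtain
$$\Big|q_n-e^{-m_0}\!\!\sum_{k+(p+2)j\le s}\!\!\epsilon^kn^{-j}H_{kj}\Big|\le C\epsilon^s\{\chi(\epsilon r)+\epsilon^{M-s}\}(1+r)^Ke^{-3m_0/4}.\tag{2.9}$$
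Each $H_{kj}$ is a linear combination of products $J_{i_0}m_{i_1}\cdots m_{i_l}$ whose indices sum to $k$. It is therefore $O\{(1+r)^K\}$ and has parity $(-1)^k$ in $w$.

Since $\chi$ is bounded and $\chi(0+)=0$, the right side of (2.9) is $o(\epsilon^s)e^{-2m_0/3}$, uniformly. The left side obeys the same bound on $\{\epsilon r>\delta\}$, where $q_n=0$ and $m_0\ge cn$.

Now integrate over $w$. The terms with odd $k$ vanish, and $\int e^{-2m_0/3}dw\le Ce^{-t^\beta/2}$. This proves (2.7) with $\phi_{kj}=\int H_{2k,j}e^{-m_0}dw$. Reading off $H_{00}$ and $H_{20}$ gives (2.5) and (2.6).

Statement (2.8) follows from Lemma 2(i) and the bound $0\le T_n\le\epsilon^{-2}g(x_0)$. This bound also holds for the DEA estimator, since the tangent plane at $x_0$ is then increasing and dominates $g$. Taking $B=(0,\infty)$ gives $\int\phi=1$ and $\int\psi=0$. □

The variable $Z_{\rm conv}(0)$ of Jeong and Park is $-n^{2/(p+2)}$ times the height at $0$ of the lower hull of $n$ uniform points in
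$$\{z\in[-\sqrt\kappa/2,\sqrt\kappa/2]^p,\ |z|^2\le v\le|z|^2+\kappa\},\qquad\kappa=(\det Q/f_0^2)^{1/(p+2)}.$$
Let $d_n$ be the total variation distance between the laws of $n^{2/(p+2)}\{\hat g(x_0)-g(x_0)\}$ and $Z_{\rm conv}(0)$.

COROLLARY 1. *Assume (A1) and (A2). If $0\le s<2$, then $d_n=o(\epsilon^s)$. If $s\ge2$, then*
$$d_n=\tfrac12\epsilon^2\int|\psi|+o(\epsilon^2).$$
*The same holds for the distance between the law of $T_n$ and the law with density $\phi$.*

PROOF. The last assertion follows from (2.8). The proofs of Lemma 2(i), (iii) and of (2.7) apply to the uniform model above. That model has the same $\lambda$, and $m^\epsilon=m_0$ and $J^\epsilon=J_0$ for $\epsilon r\le\delta$. Hence the law of $-\lambda^{1/\beta}Z_{\rm conv}(0)$ is within $O(n^{-1})=o(\epsilon^2)$ of the limit law. □

**2.3. Tail probabilities.** From now on we use a condition that implies (A2) with $s=2$.

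ASSUMPTION (A3). Near $x_0$, the function $g$ is $C^4$ with negative definite Hessian. Near $(x_0,g(x_0))$, the density $f$ agrees on $G$ with a positive $C^2$ function. □

Write $h=1+F_1(z)+F_2(z)+\gamma v+o(v)$, with $F_k$ homogeneous of degree $k$. On the unit sphere, $U_3$ is the orthogonal sum of a linear function and a spherical harmonic $W$ of degree three, with $W=0$ if $p=1$. Define
$$\mathcal A=\frac{p(p+2)}8\langle W^2\rangle-\frac{p\langle F_1^2\rangle}{2(p+2)}+\frac{p\langle U_3F_1+F_2\rangle+(p+2)\gamma-p\beta\langle U_4\rangle}{p+4}.\tag{2.10}$$
The half-space depth of $(x_0,g(x_0)-\tau)$, taken over upper half-spaces, is
$$D(\tau)=\inf_{b\in\mathbb R^p}P\{Y_1>g(x_0)-\tau+b^T(X_1-x_0)\}.$$
In the rest of Section 2, functions of $(t,w)$ written with the single argument $w$ are evaluated at $t=1$, and so is $r$.

LEMMA 3. *Assume (A1) and (A3). Fix a small $\delta$ and let $\eta=\sqrt\tau\to0$.*

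*(i) On the ball $\Omega=\{w:\eta r\le\delta\}$, the function $m^\eta$ has a unique minimizer $w^*$. It satisfies $w^*=\eta w_1+O(\eta^2)$ for a fixed vector $w_1$.*

*(ii) For $k=1,2$, let $\check m_k$ be the coefficient of $\eta^k$ in $\sum_{i\le2}\eta^im_i(w+\eta w_1)$, and define $\check J_k$ likewise. These functions are tame, of parity $(-1)^k$, and $\check m_1=O(|w|^3r^K)$. For $w^*+w\in\Omega$, the difference $\Delta(w)=m^\eta(w^*+w)-m^\eta(w^*)$ satisfies*
$$\Delta\ge c|w|^2,\qquad\Delta=m_0-1+\eta\check m_1+O(\eta^2|w|^2r^K).$$

*(iii) We have $\check m_2(0)=\mathcal A$, and*
$$D(\tau)=\lambda\tau^\beta\{1+\mathcal A\tau+o(\tau)\},\qquad D'(\tau)=\lambda\beta\tau^{\beta-1}\{1+O(\tau)\}.$$

PROOF. (i) Let $\nabla$ act on $w$. Differentiation gives
$$\partial_tm^\eta=\beta\langle a_0\rangle,\qquad\nabla m^\eta=\frac{p\beta}{p+1}\langle\theta a_1\rangle,\tag{2.11}$$
$$\nabla^2m^\eta=p\beta\Big\langle\theta\theta^T\Big\{R^pR'\,h^\eta(R\theta,u^\eta(R\theta))+\int_0^R\rho^{p+1}\partial_vh^\eta\,d\rho\Big\}\Big\rangle,\tag{2.12}$$
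where $1/R'=\partial_R\{u^\eta(R\theta)/R\}+t/R^2$. On $\{r(t,w)=1\}$, in the notation of (2.2), assumption (A3) gives uniformly
$$R'=\frac{\sigma}{\sigma\{1+2\eta U_3R+O(\eta^2)\}+(1-\sigma)y^{-2}},\qquad\partial_vh^\eta=O(\eta^2).$$
Expanding and rescaling as in Lemma 1, we get on $\Omega$
$$\nabla^2m^\eta=\nabla^2m_0+\eta S+O(\eta^2r^{p+2}),\tag{2.13}$$
where the matrix $S(w)$ is odd, tame and $O(r^{p+1})$.

Since $\nabla^2m_0\ge(\beta/2)r^pI$, we have $\nabla^2m^\eta\ge(\beta/4)I$ on $\Omega$ when $\delta$ is small. By (2.11), $\nabla m^\eta(0)=-(\beta/2)\eta w_1+O(\eta^2)$ for some vector $w_1$. So the minimizer is unique and is $O(\eta)$. The equation $\nabla m^\eta(w^*)=0$ and (2.13) now give (i).

(ii) Tameness and parity follow from Lemma 1. Taylor's formula gives
$$\Delta(w)=\int_0^1(1-a)\,w^T\nabla^2m^\eta(w^*+aw)\,w\,da,$$
which yields the lower bound. Inserting (2.13) and (i) yields the stated expansion, with a coefficient of $\eta$ that is $O(|w|^2r^K)$. By Lemma 1 that coefficient is $\check m_1$. Being odd and tame, it is $O(|w|^3r^K)$.

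(iii) If $w\notin\Omega$ and $\tau$ is small, the slope $b=\eta w$ has $|b|\ge\delta$. The cap $\{v<\tau+b^Tz\}$ then contains
$$\{u(z)\le v<\delta|z|/2,\ b^Tz\ge|b||z|/2\},$$
whose probability is bounded below uniformly in $b$. Hence, for small $\tau$,
$$D(\tau)=\lambda\tau^\beta m^\eta(w^*)=\lambda\tau^\beta\{1+\check m_2(0)\tau+o(\tau)\}.$$

The minimizing slope is $C^1$ in $\tau$ by the implicit function theorem. So (2.11) gives $D'(\tau)=\lambda\beta\tau^{\beta-1}\langle a_0\rangle$, evaluated at $w^*$. The expansion of $\langle a_0\rangle$ has tame coefficients of alternating parity, as in Lemma 1. We may thus replace $w^*$ by $\eta w_1$ at a cost of $o(\eta^2)$.

At $w=\eta w_1$, write $\log R=\eta l_1+\eta^2l_2+o(\eta^2)$. The root equation is
$$R-R^{-1}+\eta U_3R^2+\eta^2U_4R^3=\eta w_1^T\theta+o(\eta^2),$$
so $2l_1=w_1^T\theta-U_3$ and $l_2=-U_3l_1-U_4/2$. Moreover,
$$a_k=R^{p+k}+\eta\frac{p+k}{p+k+1}F_1R^{p+k+1}+\eta^2\Big(\frac{p+k}{p+k+2}F_2+\gamma\Big)+o(\eta^2).$$
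At the minimizer $\langle\theta a_1\rangle=0$, so $l_1+F_1/(p+2)$ is orthogonal to linear functions. Therefore
$$l_1=-\frac W2-\frac{F_1}{p+2},\qquad l_2=-U_3l_1-\frac{U_4}2.\tag{2.14}$$
The coefficient of $\eta$ in $\langle a_0\rangle$ vanishes. By (2.14), the coefficient of $\eta^2$ is
$$p\langle l_2\rangle+\frac{p^2}2\langle l_1^2\rangle+p\langle F_1l_1\rangle+\frac p{p+2}\langle F_2\rangle+\gamma=\frac{\beta+1}\beta\,\mathcal A.$$
Integrating $D'$ completes the proof. □

Put $t_n(\tau)=[-n\log\{1-D(\tau)\}]^{1/\beta}$.

THEOREM 2. *Assume (A1) and (A3). There are $\tau_0>0$ and $C$ such that, for all large $n$ and all $0<\tau\le\tau_0$,*
$$\left|\frac{P\{g(x_0)-\hat g(x_0)>\tau\}}{\bar\Phi(t_n(\tau))}-1\right|\le C\,(\tau+n^{-2/(p+2)}).\tag{2.15}$$
*As $t\to\infty$,*
$$\bar\Phi(t)\sim\frac{c_p}\beta\Big(\frac{4\pi}\beta\Big)^{p/2}t^{p\beta/2}e^{-t^\beta}.\tag{2.16}$$

PROOF. Let $\mathcal I(N)=\int J_0(w)e^{-N\{m_0(w)-1\}}dw$. By scaling,
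$$\phi(t)=c_pt^{p(p+3)/2}e^{-t^\beta}\mathcal I(t^\beta).\tag{2.17}$$
We have $J_0(0)=1$ and $m_0-1\ge\beta|w|^2/4$, with asymptotic equality at $0$. Laplace's method gives $\mathcal I(N)\sim\{4\pi/(\beta N)\}^{p/2}$, and $|\mathcal I'(N)|\le C\mathcal I(N)/N$ for $N\ge1/2$. This proves (2.16).

Lemma 3(iii) gives
$$t_n(\tau)=\epsilon^{-2}\tau\{1+O(\tau)\},\qquad t_n'(\tau)=\epsilon^{-2}\{1+O(\tau)\}.\tag{2.18}$$
For $\tau\le\epsilon^2$, the denominator in (2.15) is bounded below, and (2.15) follows from Theorem 1 with $s=2$.

Now let $\epsilon^2\le\tau\le\tau_1$, with $\tau_1$ small and fixed. Put $\eta=\sqrt\tau$, $N=n\lambda\tau^\beta\ge1$ and $N^*=t_n(\tau)^\beta$. In (2.4) substitute $b=\eta(w^*+w)$. The cap probability $\mu=\lambda\tau^\beta m^\eta(w^*+w)$ is at most $1/2$ and is $O(\eta^2r^2)$. Also
$$N\Delta\le-n\log(1-\mu)-N^*\le N\Delta(1+2\mu).$$
By Lemma 1, $J^\eta(w^*+w)=J_0+\eta\check J_1+O(\eta^2r^K)$. Apply Lemma 3(ii) and the inequality $|e^{-x}-e^{-y}(1-x+y)|\le(x-y)^2e^{-\min(x,y)}$. We find that $e^{N^*}J^\eta(w^*+w)(1-\mu)^{n-p-1}$ equals
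$$e^{-N(m_0-1)}\{J_0+\eta(\check J_1-NJ_0\check m_1)\}+O\big\{\eta^2(1+N|w|^2)^2r^Ke^{-cN|w|^2}\big\}.$$

If $w^*+w\notin\Omega$, then $\eta|w|\ge\delta$, and the main term is itself bounded by the remainder. We may therefore integrate this expression over $\mathbb R^p$. The term in $\eta$ is odd, and the remainder integrates to $O(\tau N^{-p/2})$. So the density of $\hat\tau$ on $E_n$ is
$$c_p(n)_{p+1}\lambda^{p+1}\tau^{p(p+3)/2}e^{-N^*}\mathcal I(N)\{1+O(\tau)\}=\phi(t_n(\tau))\,t_n'(\tau)\{1+O(\tau)\}.$$
The equality uses (2.17), (2.18), the bound on $\mathcal I'$, and $n^{-1}=O(\tau)$.

Integrate from $\tau$ to $\tau_1$. By (2.17), $\int_t^\infty x\phi(x)dx\le Ct\bar\Phi(t)$ for $t\ge1/2$. Lemma 2, applied with a smaller $\delta$, shows that an error above $\tau_1$ has probability $O(e^{-cn})$. The quantity $\bar\Phi(t_n(\tau_1))$ is also $O(e^{-cn})$. Hence
$$P\{g(x_0)-\hat g(x_0)>\tau\}=\bar\Phi(t_n(\tau))\{1+O(\tau)\}+O(e^{-c_1n})$$
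for some $c_1>0$. By (2.16) we can choose $\tau_0\le\tau_1$ so that $\bar\Phi(t_n(\tau_0))\ge e^{-c_1n/2}$ for large $n$. The last remainder is then absorbed in (2.15). □

COROLLARY 2. *Assume (A1) and (A3). If $t\to\infty$ and $\epsilon^2t\to0$, then*
$$\log\frac{P(T_n>t)}{\bar\Phi(t)}=-\{\mathcal A+o(1)\}\,\epsilon^2t^{\beta+1}.$$
*Thus $P(T_n>t)/\bar\Phi(t)\to1$ for $t=o(n^{4/\{(p+2)(p+4)\}})$. When $\mathcal A\neq0$, this fails for $t$ of exact order $n^{4/\{(p+2)(p+4)\}}$.*

PROOF. With $\tau=\epsilon^2t$, Lemma 3(iii) and $\beta>1$ give $t_n(\tau)^\beta=t^\beta\{1+\mathcal A\tau+o(\tau)\}$. Now use (2.15) and $\phi(t)/\bar\Phi(t)\sim\beta t^{\beta-1}$. Bounded $t$ are covered by Theorem 1. □

**2.4. The exact rate.** By Corollary 1, $d_n$ has exact order $n^{-2/(p+2)}$ unless $\psi=0$ almost everywhere. To decide when this happens we need two correlations under $\nu$.

LEMMA 4. *Let $p\ge2$ and let $W$ be a spherical harmonic of degree three. Then*
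$$\int W(\theta_0)W(\theta_1)\,d\nu=0,\qquad\int W(\theta_1)W(\theta_2)\,d\nu\le\frac{2\langle W^2\rangle}{(p-1)(p+2)^2}.$$

PROOF. Write $\theta_0=\sum_{j\ge1}\xi_j\theta_j$. The indicator in $\nu$ says that every $\xi_j$ is negative. If the function being integrated does not involve $\theta_j$, a sign change of $\theta_j$ shows that the condition on $\xi_j$ can be dropped, up to normalization.

For the first integral the weight becomes $|\det(\theta_1,\dots,\theta_p)|I\{\xi_1<0\}$. By Cramer's rule, this is the positive part of a linear function of $\theta_1$. It is thus the sum of an even function and a linear function, and both are orthogonal to $W$.

For the second integral, condition on the plane orthogonal to $\theta_3,\dots,\theta_p$. This plane is uniformly distributed. Write the projection of $\theta$ on it as $\zeta=\varrho e^{i\varphi}$, and let $\alpha\in[0,\pi]$ be the angle between the projections of $\theta_1$ and $\theta_2$. The event $\{\xi_1<0,\xi_2<0\}$ has $\theta_0$-probability $\alpha/(2\pi)$. So the weight of $(\theta_1,\theta_2)$ is proportional to $\varrho_1\varrho_2\,\alpha\sin\alpha$.

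Regard $W$ as a cubic form in $\zeta$, $\bar\zeta$ and the remaining coordinates. The conditional mean of $\varrho W$ given $\varphi$ is a trigonometric polynomial with frequencies $\pm1$ and $\pm3$. The former are absent because $\langle W\zeta\rangle=0$. The latter come only from the monomials $\zeta^3$ and $\bar\zeta^3$. Hence this mean is $2\,{\rm Re}(ke^{3i\varphi})$, with $k=\langle W\bar\zeta^3\rangle\langle\varrho^4\rangle/\langle\varrho^6\rangle$. Since
$$\int_0^\pi\alpha\sin\alpha\cos3\alpha\,d\alpha=\frac18\int_0^\pi\alpha\sin\alpha\,d\alpha,$$
the conditional value of the integral is $|k|^2/(4\langle\varrho\rangle^2)$.

The harmonics of degree three form an irreducible representation of $O(p)$, of dimension $p(p-1)(p+4)/6$, and $\zeta^3$ is such a harmonic. By Schur orthogonality, the average of $|\langle W\bar\zeta^3\rangle|^2$ over planes is $\langle W^2\rangle\langle\varrho^6\rangle$ divided by this dimension. The even moments of $\varrho$ are
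$$\langle\varrho^2\rangle=\frac2p,\qquad\langle\varrho^4\rangle=\frac8{p(p+2)},\qquad\langle\varrho^6\rangle=\frac{48}{p(p+2)(p+4)}.$$
The integral therefore equals $2\langle W^2\rangle/\{p^2(p-1)(p+2)\langle\varrho\rangle^2\}$. Hölder's inequality gives $\langle\varrho\rangle^2\ge\langle\varrho^2\rangle^3/\langle\varrho^4\rangle=(p+2)/p^2$, which proves the bound. □

THEOREM 3. *Assume (A1) and (A3). Then $n^{2/(p+2)}d_n$ converges to the finite limit $\frac12\lambda^{-1/\beta}\int|\psi|$.*

*(i) The limit is positive if $\mathcal A\ne0$.*

*(ii) Suppose that $f$ is constant on $G$ near $(x_0,g(x_0))$. Then the limit is zero if and only if all third derivatives of $g$ vanish at $x_0$ and $\langle U_4\rangle=0$.*

PROOF. The convergence is Corollary 1. We examine $\psi(t)$ for large $t$. With $N=t^\beta$, scaling in (2.6) gives
$$\psi(t)=c_pt^{p(p+3)/2+1}\int\big(J_2-NJ_1m_1-NJ_0m_2+\tfrac12N^2J_0m_1^2\big)(w)\,e^{-Nm_0(w)}\,dw.$$
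The integrand is the coefficient of $\eta^2$ in the formal expansion of $J^\eta e^{-Nm^\eta}$. Replacing $w$ by $w+\eta w_1$ adds to it derivatives of rapidly decreasing functions. So we may replace $m_k,J_k$ by $\check m_k,\check J_k$ for $k=1,2$.

Under the probability density proportional to $J_0e^{-Nm_0}$, the vector $\sqrt N\,w$ converges with all moments to a centered normal vector with covariance $(2/\beta)I$. We have $\check J_1=O(|w|r^K)$ and $\check m_1=O(|w|^3r^K)$, so the two terms containing $\check m_1$ contribute $O(1/N)$. Therefore, as $t\to\infty$,
$$\frac{\psi(t)}{t\phi(t)}=-\mathcal At^\beta+\mathcal B+o(1),\qquad\mathcal B=\check J_2(0)-\beta^{-1}{\rm tr}\,\nabla^2\check m_2(0).\tag{2.19}$$
This proves (i).

For (ii) we have $h=1$ near the origin. We claim that
$$\mathcal A=0\quad\Longrightarrow\quad\mathcal B\le-\frac p8\langle U_3^2\rangle.\tag{2.20}$$
To compute $\mathcal B$ we may take $u=|z|^2+U_3+U_4$ near $0$. Then $m^\eta(w)$ and $J^\eta(w)$ are jointly smooth near $(\eta,w)=(0,0)$. Write $[\,\cdot\,]_2$ for the coefficient of $\eta^2$ at $w=\eta w_1$, and put $q=\langle W^2\rangle$.

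The condition $\mathcal A=0$ means $\langle U_4\rangle=(p+4)q/4$. Then (2.14) gives $l_1=-W/2$ and $\langle l_2\rangle=-pq/8$, so
$$[\langle R^k\rangle]_2=k(k-p)q/8.$$
Now $J^\eta=\int R(\theta_0)^p\prod_{j\ge1}R(\theta_j)^{p+1}d\nu$, and $\nu$ has uniform marginals. For $p\ge2$, Lemma 4 yields
$$\check J_2(0)=\frac{p(p+1)}8q+\binom p2\frac{(p+1)^2}4\int W(\theta_1)W(\theta_2)\,d\nu\le\frac{p(p+3)}8q.$$
For $p=1$ we have $q=0$ and $\check J_2(0)=0$, so the bound still holds.

By (2.12), $\beta^{-1}{\rm tr}\,\nabla^2\check m_2(0)=(p/2)[\langle2R^pR'\rangle]_2$, where
$$2R^pR'=\frac{R^{p+1}}{\cosh(\log R)+\eta U_3R^2+\frac32\eta^2U_4R^3}.$$
Expanding the quotient gives
$$[\langle2R^pR'\rangle]_2=\frac{p+1}8q-(p+1)\langle l_1U_3\rangle+\langle U_3^2\rangle-\Big\langle\frac{l_1^2}2+2l_1U_3+\frac32U_4\Big\rangle=\langle U_3^2\rangle+\frac p4q.$$
Thus $\mathcal B\le3pq/8-(p/2)\langle U_3^2\rangle$. Since $q\le\langle U_3^2\rangle$, this proves (2.20).

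If $\psi=0$ almost everywhere, then (2.19) forces $\mathcal A=\mathcal B=0$. By (2.20), $U_3=0$. Then $\mathcal A=0$ gives $\langle U_4\rangle=0$.

Conversely, let $U_3=0$. Then $m_1=J_1=0$, and by (2.3) both $m_2$ and $J_2$ are linear in $U_4$. So $\psi(t)$ is a linear functional of $U_4$ that is invariant under orthogonal transformations. It is unchanged if $U_4$ is replaced by its average $\langle U_4\rangle|z|^4$, and hence it vanishes when $\langle U_4\rangle=0$. □

COROLLARY 3. *Let the sample be uniform on $G$. Let $g$ be concave, and $C^4$ with negative definite Hessian on a connected open set $\mathcal O\subset(0,1)^p$. Then $d_n=o(n^{-2/(p+2)})$ at every $x_0\in\mathcal O$ if and only if $g$ is a quadratic polynomial on $\mathcal O$. In that case $d_n=O(n^{-1})$.*

PROOF. Necessity follows from Theorem 3(ii). If $g$ is quadratic, then $m^\epsilon=m_0$ and $J^\epsilon=J_0$ for $\epsilon r\le\delta$. As in the proof of Corollary 1, both laws are then within $O(n^{-1})$ of the limit. □

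REMARK. The shape (1.1) was used only in Lemma 2(ii) and to bound $T_n$. Take any convex support and a line through its interior that meets the boundary at a point satisfying the local assumptions. Use the line as the $v$-axis and the tangent plane as $\{v=0\}$. The distributional results then hold for the gap, along that line, between the boundary and the sample hull. In particular they apply to the radial function of a random polytope.

## 3 Applications in practice

**3.1. Bias correction.** Under (A1) and (A2), Theorem 1 gives
$$g(x_0)-E\hat g(x_0)=\sum_{2k+(p+2)j\le s}\epsilon^{2k+2}n^{-j}\int t\phi_{kj}(t)\,dt+o(\epsilon^{s+2}).\tag{3.1}$$
The correction of Jeong and Park targets the first term. With the true $\lambda$ and $s\ge2$, removing that term leaves a bias $O(n^{-4/(p+2)})$. There is no term of order $n^{-3/(p+2)}$.

The exponents in (3.1) are known, so all its terms can be removed without estimating any coefficient. We use the generalized jackknife, which Kneip, Simar and Wilson (2015) applied to the leading DEA bias. Let $e_1,\dots,e_M$ be the distinct values of $(2k+2)/(p+2)+j$ in (3.1), and define weights $\pi_i$ by
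$$\sum_{i=0}^M\pi_ix^i=\prod_{l=1}^M\frac{x-2^{e_l}}{1-2^{e_l}}.$$
For $n$ divisible by $2^M$, let $\bar g_i$ be the average of the estimates at $x_0$ from $2^i$ disjoint blocks of equal size. We have $\sum_i\pi_i=1$ and $\sum_i\pi_i2^{ie_l}=0$ for each $l$. By (3.1), the estimator $\sum_i\pi_i\bar g_i$ has bias $o(n^{-(s+2)/(p+2)})$. By (2.8), its mean squared error remains $O(n^{-4/(p+2)})$.

**3.2. Accuracy of confidence intervals.** Assume (A1) and (A3), and let $q_\alpha$ be the $\alpha$-quantile of $\phi$. With the true $\lambda$, the interval
$$[\hat g(x_0)+\epsilon^2q_{\alpha/2},\ \hat g(x_0)+\epsilon^2q_{1-\alpha/2}]$$
is the limiting form of the interval of Jeong and Park. By Theorem 1 it covers $g(x_0)$ with probability
$$1-\alpha+\epsilon^2\int_{q_{\alpha/2}}^{q_{1-\alpha/2}}\psi(t)\,dt+o(\epsilon^2).$$

This formula does not account for the estimation of $\lambda$. The same order of accuracy is available without $\lambda$, by using a spacing ratio in the manner of Robson and Whitlock (1964). For even $n$, let $\hat g_-\le\hat g_+$ be the ordered estimates at $x_0$ from the two halves of the sample. Let $k_\alpha$ be the $(1-\alpha)$-quantile of $\min(T,T')/|T-T'|$, where $T$ and $T'$ are independent with density $\phi$. This number depends only on $p$ and $\alpha$. Consider the interval
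$$[\hat g_+,\ \hat g_++k_\alpha(\hat g_+-\hat g_-)].$$
It covers $g(x_0)$ exactly when the two normalized errors fall in a fixed Borel set. By (2.8) and independence, their joint law is within $O(\epsilon^2)$ of that of $(T,T')$ in total variation. The coverage probability is therefore $1-\alpha+O(n^{-2/(p+2)})$.
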